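# Hardness of Heavy-Tailed Mean Estimation with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment assumptions lower the statistical cost of privacy. If the one-dimensional marginals of a distribution on $\mathbb R^d$ have bounded $p$-th moments, its mean can be estimated to error $\alpha$ under pure $\varepsilon$-differential privacy from $\tilde O(d/\alpha^2+d/(\alpha^{p/(p-1)}\varepsilon))$ samples. A polynomial-time estimator with this guarantee is known for $p=2$. We show that there is none for any $p>2$, assuming the randomized exponential time hypothesis. More precisely, no polynomial-time estimator achieves $\mathrm{poly}(d,1/\alpha)+\tilde O(d/(\alpha^{\beta}\varepsilon))$ for any $\beta<2$, however large the constant $p$ is. The exponent $2$, which bounded covariance already gives, is therefore optimal for efficient estimators whose privacy cost is nearly linear in $d$. Our proof is a reduction from worst-case satisfiability. It needs only constant success probability and does not require the estimator to be robust.

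## 1 Introduction

Mean estimation is a basic step in private learning, where it is applied to features, sufficient statistics and gradients. Such data often have heavy tails. A rare record can then have a large effect on the mean, and differential privacy [10] requires this effect to be hidden.

The standard model for heavy tails bounds the $p$-th moment in every direction. For a mean in the unit ball, the sample complexity under pure $\varepsilon$-differential privacy is

$$
\tilde\Theta\Big(\frac{d}{\alpha^2}+\frac{d}{\alpha^{p/(p-1)}\,\varepsilon}\Big), \tag{1}
$$

where $\alpha$ is the Euclidean error [5, 19]. We call the second term the privacy cost. Its dependence on $\alpha$ improves from $\alpha^{-2}$ towards $\alpha^{-1}$ as $p$ grows. However, the estimator of [19] takes exponential time. The polynomial-time estimator of [14] uses $\tilde O(d/(\alpha^2\varepsilon))$ samples, which matches (1) for $p=2$ and gains nothing from higher moments.

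We ask whether an efficient estimator can attain (1) for some $p>2$. We show that it cannot, and that it cannot even lower the exponent of $1/\alpha$ below $2$.

**Related work.** On the algorithmic side, [19] attained (1) efficiently under approximate privacy, up to factors of $\log(1/\delta)$. Under pure privacy, clipping and adding Laplace noise multiplies the privacy cost by $\sqrt d$. [14] removed this factor for $p=2$ with a sum-of-squares exponential mechanism. Efficient pure estimators followed for Gaussians [15] and for structured problems such as sparse Gaussian means [23]. [3] determined the sample complexity when each person holds several samples. Their multivariate estimators are again efficient under approximate privacy and inefficient under pure privacy. In robust statistics, higher moments can be used efficiently when they have sum-of-squares certificates [20], which all sub-Gaussian distributions do [9].

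On the hardness side, [22] gave cryptographic lower bounds for releasing synthetic data. [11] transferred lower bounds from robust estimation to private mechanisms with very small failure probability. [7] gave average-case evidence for a computational gap in Bayesian estimation. For general moment conditions, [4] related the $2\to q$ norm to small-set expansion, and proved hardness for the $2\to4$ norm from the quantum proof systems of [1, 13]. The closest work to ours is [16]. It shows that natural approaches to improving robust mean estimation would refute the small-set expansion hypothesis. Its reduction to estimation itself starts from a nonstandard variant of that hypothesis.

**Our Contribution.** To our knowledge, no earlier result excludes an efficient estimator that attains (1) with constant success probability. We prove that polynomial-time pure estimators need $d/(\alpha^{2-c}\varepsilon)$ samples, for all constants $p$ and $c>0$. This holds for $\alpha$ ranging from a small constant down to $2^{-(\log d)^\gamma}$, for any $\gamma<1/2$. For fixed $\alpha$ the bound is $\Omega(d/(p\alpha^2\varepsilon))$. Three features of the result stand out.

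- **Tight exponent:** The bound matches the estimator of [14] up to $\alpha^{-c}$ and logarithmic factors.
- **Worst-case assumption:** We assume only that 3-SAT has no subexponential randomized algorithm. We need no planted problem, cryptographic primitive or restriction on the form of the estimator.
- **Persistence at large sample sizes:** The bound holds for every inverse-polynomial $\varepsilon$. Hence no additive $\mathrm{poly}(d,1/\alpha)$ term removes it.

## 2 Preliminaries

We now fix notation, state the estimation problem and record the hardness result from which we start.

### 2.1 Notation and Problem Setup

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. For a real random variable, $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. We use $\log$ for the base-2 logarithm. The notation $\tilde O$ hides powers of $\log(d/(\alpha\varepsilon))$.

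Let $\mathcal P_{d,p}$ be the set of distributions on $\mathbb R^d$ whose mean $\mu$ satisfies

$$
\|\mu\|\le1,\qquad \|\langle v,x-\mu\rangle\|_p\le1\quad\text{for every unit vector } v .
$$

This class shrinks as $p$ grows. It therefore suffices to prove lower bounds for even integers $p$.

An estimator $\mathcal A$ is a randomized map from $(\mathbb R^d)^n$ to $\mathbb R^d$. It is **$(\varepsilon,\delta)$-private** if

$$
\mathbb P(\mathcal A(X)\in E)\le e^{\varepsilon}\,\mathbb P(\mathcal A(X')\in E)+\delta
$$

for all events $E$ and all datasets $X,X'$ that differ in one record. It is **$\varepsilon$-private** if $\delta=0$. It is **$\alpha$-accurate** if $\|\mathcal A(X)-\mu\|\le\alpha$ with probability at least $2/3$ whenever $X$ consists of $n$ independent samples from a member of $\mathcal P_{d,p}$.

A polynomial-time estimator reads its input to polynomially many bits. We call parameters $n(d),\alpha(d),\varepsilon(d)$ *admissible* if they are rational, computable in time $\mathrm{poly}(d)$, and $n(d)\le\mathrm{poly}(d)$.

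### 2.2 Problem Statement

**Problem Statement 1 (Efficient Use of Higher Moments).** *Fix $p>2$. Does some polynomial-time $\varepsilon$-private estimator attain (1)? Failing that, is there one that is $\alpha$-accurate with $\mathrm{poly}(d,1/\alpha)+\tilde O(d/(\alpha^\beta\varepsilon))$ samples for some $\beta<2$?*

### 2.3 Hardness Assumption

We assume the **randomized exponential time hypothesis (rETH)**: no bounded-error randomized algorithm decides 3-SAT on $N$ clauses in time $2^{o(N)}$. By the sparsification lemma [17], this follows from the usual formulation in terms of variables.

We use the following theorem of Harrow and Montanaro [13], which builds on [1]. The matrix in it is the acceptance operator of their two-prover protocol for 3-SAT. No quantum information is needed beyond this statement.

**Fact 1.** *Fix $s>0$. Given a 3-CNF formula with $N$ clauses, one can compute a Hermitian matrix $0\preceq M_0\preceq I$ on $\mathbb C^{m_0}\otimes\mathbb C^{m_0}$ with the following properties. Both $m_0$ and the running time are at most $2^{\sqrt N\,\mathrm{polylog}N}$.*

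1. *If the formula is satisfiable, then $\langle u\otimes v,M_0(u\otimes v)\rangle=1$ for some unit vectors $u,v$.*
2. *Otherwise, $\langle u\otimes v,M_0(u\otimes v)\rangle\le s$ for all unit vectors $u,v$.*

## 3 Our Method

Accuracy is promised only on $\mathcal P_{d,p}$, but privacy holds on every dataset. We exploit this difference by turning a formula into a distribution whose mean we know.

If the formula is unsatisfiable, the distribution lies in $\mathcal P_{d,p}$, so the estimator must find the mean. If the formula is satisfiable, a small fraction of the records shifts the mean in a random direction, and privacy prevents the estimator from finding it. Checking the estimate therefore decides the formula.

### 3.1 Constructing the Features

We first put Fact 1 in a real form with a single witness vector.

**Lemma 1.** *From $M_0$ one can compute, in time $\mathrm{poly}(m_0)$, a real symmetric matrix $0\preceq M\preceq I$ on $\mathbb R^m\otimes\mathbb R^m$, where $m=m_0^4$, such that:*

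1. *If the formula is satisfiable, then $M(a\otimes a)=a\otimes a$ for some unit $a\in\mathbb R^m$.*
2. *Otherwise, $\langle u\otimes v,M(u\otimes v)\rangle\le s$ for all unit $u,v\in\mathbb R^m$.*

Let $g\sim N(0,I_m)$. Let $H_j(g)\in(\mathbb R^m)^{\otimes j}$ be the normalized Hermite tensor, whose entries are the Wick products $:\!g_{i_1}\cdots g_{i_j}\!:$ divided by $\sqrt{j!}$. It has mean zero for $j\ge1$. If $h_j$ is the orthonormal Hermite polynomial of degree $j$, then

$$
\langle a^{\otimes j},H_j(g)\rangle=h_j(\langle a,g\rangle)\qquad\text{for unit } a. \tag{2}
$$

Fix a constant degree $r\ge2$, to be chosen in Section 4, and set

$$
\ell=4(pr)^{4pr},\qquad s=1/\ell. \tag{3}
$$

Let $S_j$ be the orthogonal projection onto symmetric tensors of order $j$. For $2\le j\le r$, define

$$
Q_j=S_j\,(M\otimes I^{\otimes(j-2)})\,S_j ,
$$

so that $0\preceq Q_j\preceq I$. Our feature vector is

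$$
\phi(g)=\big(1,\;Q_2^{\ell}H_2(g),\;\dots,\;Q_r^{\ell}H_r(g)\big)\in\mathbb R^D,\qquad D\le2m^r. \tag{4}
$$

There is no block of degree one. The power $Q_j^\ell$ retains only symmetric tensors that $M$ nearly fixes on every pair of indices.

### 3.2 Generating the Data and Deciding the Formula

For an integer $K\ge1$ and independent copies $g_1,\dots,g_K$ of $g$, put

$$
\Phi=\phi(g_1)\otimes\cdots\otimes\phi(g_K),\qquad L=(2\sqrt p)^K .
$$

The mean of $\Phi$ is the first coordinate vector, which we denote by $e_0$. Take $d\ge D^K$, and let $U$ be a $d\times D^K$ matrix with independent $N(0,1/d)$ entries. Given $U$, let $P_U$ be the law of

$$
x=\frac{U\Phi}{12L}+\frac{\xi}{2\sqrt p},\qquad \xi\sim N(0,I_d)\text{ independent of }\Phi. \tag{5}
$$

Its mean is $\mu_U=Ue_0/(12L)$.

> **Algorithm 1: decideFormula**
>
> **Input:** A 3-CNF formula, an estimator $\mathcal A$, and parameters $r,K,d,n,\alpha$.
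>
> **Output:** "Satisfiable" or "unsatisfiable".
>
> 1. Compute $M$ from Lemma 1, with $s$ as in (3).
> 2. Run 100 independent trials. In each, draw $U$, then draw $X=(x_1,\dots,x_n)$ independently from $P_U$. The trial succeeds if $\|\mathcal A(X)-\mu_U\|\le1.05\,\alpha$.
> 3. Return "unsatisfiable" if at least half of the trials succeed, and "satisfiable" otherwise.

## 4 Main Results and Analysis

We treat two regimes. When $\alpha$ is fixed, we obtain the dependence $\alpha^{-2}$ exactly. We then let $\alpha$ tend to zero, which rules out estimators that lose logarithmic factors. The lemmas are proved in the appendices.

### 4.1 Fixed Accuracy

**Theorem 1 (Fixed Accuracy).** *Assume rETH. Fix an even $p\ge2$ and a rational $0<\alpha<1/(120\sqrt p)$. For admissible parameters with*

$$
n\le\frac{d}{3\cdot10^5\;p\,\alpha^2\,\varepsilon},
$$

*no polynomial-time estimator is both $\varepsilon$-private and $\alpha$-accurate on $\mathcal P_{d,p}$ for all large $d$.*

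#### 4.1.1 Proof of Theorem 1

*Proof.* Suppose $\mathcal A$ is such an estimator. We run Algorithm 1 with $K=1$ and $d=2^{\lceil N^{2/3}\rceil}$. The constant $r$ is specified below. Since $\log D\le\sqrt N\,\mathrm{polylog}N$, we have $D\le d$ for large $N$. Lemmas 3 and 5 below hold for every $K\ge1$ with $D^K\le d$.

**For unsatisfiable formulas.** Here every marginal of $\phi$ has a $p$-th moment of Gaussian size. The bound does not depend on the degree $r$.

**Lemma 2.** *If the formula is unsatisfiable, then $\|\langle w,\phi(g)\rangle\|_p\le2\sqrt p$ for every unit $w\in\mathbb R^D$.*

Such a bound lets us apply the accuracy guarantee.

**Lemma 3.** *Suppose that $\|\langle w,\Phi\rangle\|_p\le L$ for every unit $w$, and that $\mathcal A$ is $\alpha$-accurate. Then in each trial,*

$$
\mathbb P\big(\|\mathcal A(X)-\mu_U\|\le\alpha\big)\ge\tfrac23-e^{-d/2}.
$$

By Lemmas 2 and 3, each trial succeeds with probability at least $0.6$ when $N$ is large.

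**For satisfiable formulas.** Here one marginal is close to the normalized indicator of a rare event.

**Lemma 4.** *For all $\eta,\zeta\in(0,1)$ there is a degree $r=r(\eta,\zeta)$ with the following property. If the formula is satisfiable, there is a unit $w\in\mathbb R^D$ such that $f=\langle w,\phi(g)\rangle$ satisfies*

$$
\mathbb Ef\ge\sqrt\eta,\qquad \mathbb E\min\{1,|f|\}\le\eta+\zeta,\qquad \mathbb E|f|^\theta\le\eta^{1-\theta/2}+\zeta^\theta\quad\text{for all }\theta\in(0,1].
$$

A single such marginal defeats every private estimator.

**Lemma 5.** *Suppose that for some unit $w$, the variable $f=\langle w,\Phi\rangle$ satisfies $\mathbb Ef\ge60L\alpha$ and $\mathbb E\min\{1,|f|\}\le\Delta$. If $\mathcal A$ is $\varepsilon$-private, then in each trial,*

$$
\mathbb P\big(\|\mathcal A(X)-\mu_U\|\le1.1\,\alpha\big)\le\frac{2\varepsilon n\Delta}{d}+e^{-d/2}.
$$

Take $\eta=\zeta=14400\,p\,\alpha^2<1$ and $r=r(\eta,\zeta)$. Then $\sqrt\eta=60L\alpha$, so Lemma 5 applies with $\Delta=2\eta$. The assumed bound on $n$ gives $2\varepsilon n\Delta/d\le1/5$. Thus each trial succeeds with probability at most $0.4$ when $N$ is large.

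By Hoeffding's inequality, Algorithm 1 errs with probability at most $e^{-2}<1/3$ in both cases. It runs in time $\mathrm{poly}(d)=2^{O(N^{2/3})}$, as shown in Section 4.3. This contradicts rETH. ∎

### 4.2 Vanishing Accuracy

To reach smaller $\alpha$, we keep $r$ constant and let $K$ grow.

**Theorem 2 (Vanishing Accuracy).** *Assume rETH. Fix $p\ge2$, $c\in(0,1)$ and $\gamma\in(0,1/2)$. There is $\alpha_0=\alpha_0(p,c)>0$ such that, for admissible parameters with*

$$
2^{-(\log d)^\gamma}\le\alpha\le\alpha_0,\qquad n\le\frac{d}{\alpha^{2-c}\,\varepsilon},
$$

*no polynomial-time estimator is both $\varepsilon$-private and $\alpha$-accurate on $\mathcal P_{d,p}$ for all large $d$.*

This answers both parts of Problem Statement 1 in the negative.

**Corollary 1.** *Assume rETH. Fix $p\ge2$, $\beta<2$ and $C\ge1$. No polynomial-time $\varepsilon$-private estimator is $\alpha$-accurate on $\mathcal P_{d,p}$, for all $d$ and all $\alpha,\varepsilon\in(0,1/2)$, with*

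$$
n\le C\Big(\frac d\alpha\Big)^{C}+\frac{C\,d}{\alpha^\beta\varepsilon}\,\log^C\!\Big(\frac{d}{\alpha\varepsilon}\Big).
$$

*In particular, for every $p>2$ the rate (1) cannot be attained in polynomial time.*

To derive the corollary, we may assume that $C$ is an integer and $\beta\ge1$. Take

$$
c=\frac{2-\beta}{2},\qquad \alpha=2^{-\lfloor(\log d)^{1/3}\rfloor},\qquad \varepsilon=(\alpha/d)^C .
$$

The first term in the corollary equals $C/\varepsilon$, so $n\le d\,\mathrm{polylog}(d)/(\alpha^\beta\varepsilon)$. Since $\alpha^{-c}$ grows faster than every power of $\log d$, this is at most $d/(\alpha^{2-c}\varepsilon)$ for large $d$. Theorem 2 then applies.

#### 4.2.1 Proof of Theorem 2

*Proof.* We may assume that $p$ is even. Suppose $\mathcal A$ is such an estimator. Fix a rational $0<\eta\le(16p)^{-4/c}$, and set

$$
\zeta=\eta^{2/c},\qquad r=r(\eta,\zeta),\qquad q=\frac{\sqrt\eta}{2\sqrt p}\le\frac12 .
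$$

These constants depend only on $p$ and $c$. Let $K$ be the largest integer with $q^K\ge60\alpha$. Choose $\alpha_0$ so small that $\alpha\le\alpha_0$ implies

$$
2^K\ge10\,(60/q)^2. \tag{6}
$$

Fix a rational $\kappa$ with $1/(2(1-\gamma))<\kappa<1$, and run Algorithm 1 with $d=2^{\lceil N^\kappa\rceil}$. Since $K\le\log(1/\alpha)\le(\log d)^\gamma$,

$$
\log D^K\le N^{\kappa\gamma+1/2}\,\mathrm{polylog}N=o(N^\kappa).
$$

Hence $D^K\le d$ for large $N$.

**For unsatisfiable formulas.** We use the classical tensorization of hypercontractive norms, which [6] also used to amplify hardness.

**Lemma 6.** *Let $Y,Z$ be independent random vectors. Suppose $\|\langle u,Y\rangle\|_p\le B_1$ and $\|\langle v,Z\rangle\|_p\le B_2$ for all unit $u,v$. Then $\|\langle w,Y\otimes Z\rangle\|_p\le B_1B_2$ for all unit $w$.*

Lemmas 2 and 6 give $\|\langle w,\Phi\rangle\|_p\le L$ for every unit $w$. By Lemma 3, each trial succeeds with probability at least $0.6$.

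**For satisfiable formulas.** Take $w$ from Lemma 4, and consider

$$
f=\langle w^{\otimes K},\Phi\rangle=f_1\cdots f_K,\qquad f_i=\langle w,\phi(g_i)\rangle .
$$

The factors are independent, so

$$
\mathbb Ef\ge\eta^{K/2}=Lq^K\ge60L\alpha .
$$

We control $\mathbb E\min\{1,|f|\}$ through a fractional moment, which also factorizes. Lemma 4 with $\theta=c/2$, together with $\eta^{c/4}\le1/(16p)$, gives

$$
\mathbb E|f_i|^{c/2}\le\eta^{1-c/4}+\eta\le2\eta^{1-c/4}\le\frac{\eta^{1-c/2}}{8p}\le\frac{q^{2-c}}2 .
$$

The maximality of $K$ gives $q^K<60\alpha/q$. Using (6), we obtain

$$
\mathbb E\min\{1,|f|\}\le\mathbb E|f|^{c/2}\le2^{-K}\Big(\frac{60\alpha}{q}\Big)^{2-c}\le\frac{\alpha^{2-c}}{10}.
$$

Lemma 5 applies with $\Delta=\alpha^{2-c}/10$. Each trial therefore succeeds with probability at most $1/5+e^{-d/2}\le0.4$.

Thus Algorithm 1 decides 3-SAT with bounded error in time $\mathrm{poly}(d)=2^{O(N^\kappa)}$, contradicting rETH. ∎

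### 4.3 Time Complexity

The matrix $M$ takes time $2^{\sqrt N\mathrm{polylog}N}\le d$ to compute. Since $r$ and $\ell$ are constants, the matrices $Q_j^\ell$ take time $\mathrm{poly}(D)$. Each sample from (5) takes time $\mathrm{poly}(d)$. Apart from its 100 calls to $\mathcal A$, Algorithm 1 therefore runs in time $\mathrm{poly}(d)$.

Finite precision suffices. Suppose $\mathcal A$ reads $b\le\mathrm{poly}(d)$ binary places of each coordinate. We evaluate (5) to accuracy $2^{-b-d}$. Because of the Gaussian term, a coordinate lies that close to a rounding boundary with probability $O(2^{-d})$. So the input to $\mathcal A$ is unchanged except with probability $o(1)$. The test in step 2 needs only accuracy $0.05\alpha$, since Lemmas 3 and 5 use the radii $\alpha$ and $1.1\alpha$.

The proof also excludes some quasi-polynomial estimators. If $1\le\lambda<2(1-\gamma)$, we can choose $\kappa<1/\lambda$. Theorem 2 then holds for estimators that run in time $2^{O((\log d)^\lambda)}$.

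## 5 Discussion on Other Privacy Models

Privacy enters only through Lemma 5, and small changes to its proof cover two further models.

**Several samples per person.** Suppose each of $n$ people holds $k\le\mathrm{poly}(d)$ samples, and privacy protects each person's whole batch. In the coupling of Appendix F, the expected number of batches that differ is at most $nk\Delta$. Both theorems therefore hold with $nk$ in place of $n$. In the range of Theorem 2, efficient estimators need more than $d/(\alpha^{2-c}k\varepsilon)$ people.

For $k\le\alpha^{-2}$ this is tight up to $\alpha^{-c}$ and logarithmic factors. Indeed, batch averages have covariance at most $I/k$, so applying [14] to them uses $\tilde O(d/(\alpha^2k\varepsilon))$ people.

**Approximate privacy.** Let $d_\delta=\min\{d,\ln(\varepsilon/\delta)\}$, and suppose $d_\delta\ge10$. For datasets at Hamming distance at most $t$, iterating the definition of $(\varepsilon,\delta)$-privacy gives

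$$
\mathbb P(\mathcal A(X)\in E)\le e^{\varepsilon t}\big(\mathbb P(\mathcal A(X')\in E)+\delta/\varepsilon\big).
$$

With $t=d_\delta/(2\varepsilon)$ in Appendix F, the bound of Lemma 5 becomes $2\varepsilon n\Delta/d_\delta+2e^{-d_\delta/2}$. Both theorems thus hold with $d_\delta$ in the numerator of the sample bound. They are unchanged when $\delta\le\varepsilon e^{-d}$.

For inverse-polynomial $\delta$, in contrast, [19] attains (1) efficiently. Pure privacy and this form of approximate privacy thus both allow the rate (1), but under rETH only approximate privacy allows it in polynomial time when $p>2$.

## 6 Concluding Remarks

Under rETH, no fixed number of bounded moments lets an efficient pure estimator improve the exponent in the privacy cost $\tilde O(d/(\alpha^2\varepsilon))$. The gap we prove is polynomial in $1/\alpha$ and exceeds every power of $\log d$, but it is subpolynomial in $d$. Some restriction on $\alpha$ is necessary, because clipping with Laplace noise beats $d/(\alpha^2\varepsilon)$ once $\alpha$ is a sufficiently small inverse power of $d$. The efficient rate in that regime remains open.

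Our reduction also leaves open the hardness of robust estimation studied in [16]. A satisfiable formula may produce a distribution far from $\mathcal P_{d,p}$. A robust estimator promises nothing on such inputs, whereas a private estimator remains private.

## Appendix A: Proof of Lemma 1

Let $\mathcal H=\mathbb C^{m_0}\otimes\mathbb C^{m_0}$. The space $\mathcal H\otimes\mathcal H$ has four factors. Let $M_1$ act as $M_0$ on the first and fourth, and as the identity on the others. Then $0\preceq M_1\preceq I$.

The Hermitian operators on $\mathcal H$, with inner product $\operatorname{tr}(AB)$, form a real Euclidean space of dimension $m=m_0^4$. Identify it with $\mathbb R^m$. The Kronecker product then identifies $\mathbb R^m\otimes\mathbb R^m$ isometrically with the Hermitian operators on $\mathcal H\otimes\mathcal H$. Define

$$
M(Z)=\tfrac12(M_1Z+ZM_1).
$$

This map is self-adjoint, and $\langle Z,M(Z)\rangle=\operatorname{tr}(M_1Z^2)\in[0,\|Z\|^2]$. Hence $0\preceq M\preceq I$.

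Suppose the formula is satisfiable, and take $u,v$ from Fact 1. Since $M_0\preceq I$, the vector $z=u\otimes v$ is fixed by $M_0$. Thus $z\otimes z$ is fixed by $M_1$. The operator $a=zz^*$ has unit norm, and $a\otimes a=(z\otimes z)(z\otimes z)^*$ is fixed by $M$.

Suppose the formula is unsatisfiable, and let $A,B$ be Hermitian with unit norm. Then $A^2$ and $B^2$ are positive semidefinite with trace one. Let $\rho$ be the partial trace of $A^2$ over its second factor, and $\rho'$ the partial trace of $B^2$ over its first. These are also positive semidefinite with trace one, and

$$
\langle A\otimes B,M(A\otimes B)\rangle=\operatorname{tr}\big(M_1(A^2\otimes B^2)\big)=\operatorname{tr}\big(M_0(\rho\otimes\rho')\big).
$$

Diagonalizing $\rho$ and $\rho'$ writes the last expression as a convex combination of values bounded by $s$ in Fact 1. ∎

## Appendix B: Proof of Lemma 2

We use the principle that Gaussian polynomials with small tensor contractions have nearly Gaussian moments [21], and prove the version we need.

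Write $w=(w_0,w_2,\dots,w_r)$ and $T_j=Q_j^\ell w_j$. Each $T_j$ is symmetric, and $\sum_j\|T_j\|^2\le1$. We have

$$
\langle w,\phi(g)\rangle=w_0+F,\qquad F=\sum_{j=2}^r\langle T_j,H_j(g)\rangle .
$$

**Lemma 7.** *If the formula is unsatisfiable, then for every $1\le i<j$ the tensor $T_j$, viewed as an $m^i\times m^{j-i}$ matrix, has operator norm at most $\tau=2\ell^{-1/2}=(pr)^{-2pr}$.*

We expand $\mathbb EF^p$ by the diagram formula for Wick products [18, Theorem 3.12]. Given $j_1,\dots,j_p$, take $p$ vertices, where vertex $i$ has $j_i$ half-edges. A *diagram* $G$ is a perfect matching of the half-edges that never joins a vertex to itself. Its value $\operatorname{val}(G)$ is obtained by placing $T_{j_i}$ at vertex $i$ and summing the product of the entries over one index in $\{1,\dots,m\}$ per edge. The formula states that

$$
\mathbb EF^p=\sum_{j_1,\dots,j_p=2}^r\ \prod_{i=1}^p\frac1{\sqrt{j_i!}}\ \sum_G\operatorname{val}(G). \tag{7}
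$$

With two vertices, it gives $\mathbb EF^2=\sum_j\|T_j\|^2\le1$.

First consider the diagrams whose connected components all have two vertices. There are $(p-1)!!$ ways to pair the vertices. For each pairing, the sum over degrees and diagrams factorizes over the pairs. These diagrams therefore contribute

$$
(p-1)!!\,(\mathbb EF^2)^{p/2}\le(p-1)!! .
$$

In every other diagram, some vertex has at least two distinct neighbors. Contract its tensor with that of one neighbor along all their shared edges. These edges form a nonempty proper subset of the first vertex's edges. By symmetry and Lemma 7, the resulting tensor has norm at most $\tau$.

Now absorb the remaining vertices one at a time, always contracting all edges shared with the current tensor. Each step is a matrix product with a matrix of Frobenius norm at most one, so it does not increase the norm. The final scalar is $\operatorname{val}(G)$, and hence $|\operatorname{val}(G)|\le\tau$.

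The sum (7) has at most $r^p(pr)^{pr}\le1/\tau$ terms, each with coefficient at most one. Consequently,

$$
\mathbb EF^p\le(p-1)!!+1\le p^{p/2}.
$$

Since $p$ is even, $\|w_0+F\|_p\le1+\sqrt p\le2\sqrt p$. ∎

## Appendix C: Proof of Lemma 7

Let $M'$ act as $M$ on positions $i$ and $i+1$ of $(\mathbb R^m)^{\otimes j}$, and as the identity elsewhere. Since $T_j$ is symmetric, $\langle T_j,M'T_j\rangle=\langle T_j,Q_jT_j\rangle$. Using $0\preceq M'\preceq I$, we get

$$
\|T_j-M'T_j\|^2\le\langle T_j,(I-M')T_j\rangle=\langle w_j,Q_j^{2\ell}(I-Q_j)w_j\rangle\le\max_{0\le t\le1}t^{2\ell}(1-t)\le\frac1\ell .
$$

Take unit tensors $u$ and $v$ of orders $i$ and $j-i$. Write $u=\sum_Ie_I\otimes u_I$ and $v=\sum_Jv_J\otimes e_J$, where $u_I,v_J\in\mathbb R^m$ and $e_I,e_J$ are standard basis tensors. Lemma 1 gives

$$
\|M'(u\otimes v)\|^2\le\langle u\otimes v,M'(u\otimes v)\rangle=\sum_{I,J}\langle u_I\otimes v_J,M(u_I\otimes v_J)\rangle\le s\sum_{I,J}\|u_I\|^2\|v_J\|^2=\frac1\ell .
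$$

Therefore

$$
|\langle T_j,u\otimes v\rangle|\le\|T_j-M'T_j\|+\|T_j\|\,\|M'(u\otimes v)\|\le2\ell^{-1/2}. \qquad ∎
$$

## Appendix D: Proof of Lemma 3

A $d\times d'$ matrix with independent standard Gaussian entries has operator norm at most $\sqrt d+\sqrt{d'}+t$, except with probability $e^{-t^2/2}$ [8, Theorem II.13]. Since $D^K\le d$, we have $\|U\|_{\mathrm{op}}\le3$ except with probability $e^{-d/2}$.

On this event, $\|\mu_U\|\le1/(4L)\le1$. Centering at most doubles the norm $\|\cdot\|_p$, and a standard Gaussian has norm at most $\sqrt p$. Hence, for unit $v$ and $x\sim P_U$,

$$
\|\langle v,x-\mu_U\rangle\|_p\le\frac{2\,\|\langle U^\top v,\Phi\rangle\|_p}{12L}+\frac{\sqrt p}{2\sqrt p}\le\frac{6L}{12L}+\frac12=1 .
$$

So $P_U\in\mathcal P_{d,p}$. Given any such $U$, the estimator is within $\alpha$ of $\mu_U$ with probability at least $2/3$. ∎

## Appendix E: Proof of Lemma 4

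Let $z\sim N(0,1)$, and choose $t_\eta$ with $\mathbb P(|z|>t_\eta)=\eta$. Define

$$
\chi(z)=\eta^{-1/2}\,\mathbf 1\{|z|>t_\eta\}.
$$

Then $\|\chi\|_2=1$ and $\mathbb E\chi=\sqrt\eta$. Since $\chi$ is even, its Hermite coefficient of degree one vanishes.

The Hermite polynomials are complete. We can therefore choose $r=r(\eta,\zeta)\ge2$ so that the degree-$r$ truncation $\chi_r$ satisfies $\|\chi-\chi_r\|_2\le\zeta/2$. Put

$$
\psi=\frac{\chi_r}{\|\chi_r\|_2}=c_0+\sum_{j=2}^rc_jh_j .
$$

Since $1-\zeta/2\le\|\chi_r\|_2\le1$, we have $\|\psi-\chi\|_2\le\zeta$ and $\mathbb E\psi\ge\sqrt\eta$.

Take $a$ from Lemma 1, and let $w=(c_0,c_2a^{\otimes2},\dots,c_ra^{\otimes r})$. This is a unit vector. Each $a^{\otimes j}$ is fixed by $Q_j$, so (2) gives

$$
f=\langle w,\phi(g)\rangle=\psi(\langle a,g\rangle).
$$

Thus $f$ has the law of $\psi(z)$, and $\mathbb Ef\ge\sqrt\eta$. The functions $\min\{1,t\}$ and $t^\theta$ are nondecreasing and subadditive on $[0,\infty)$. Together with Jensen's inequality, this yields

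$$
\mathbb E\min\{1,|f|\}\le\eta+\mathbb E|\psi-\chi|\le\eta+\zeta,
$$

$$
\mathbb E|f|^\theta\le\mathbb E\chi^\theta+\mathbb E|\psi-\chi|^\theta\le\eta^{1-\theta/2}+\zeta^\theta. \qquad ∎
$$

## Appendix F: Proof of Lemma 5

We combine a volume argument, as in [12], with a coupling of datasets, as in [2]. Decompose

$$
U=U_0+yw^\top,\qquad y=Uw,\qquad U_0=U(I-ww^\top).
$$

The vector $y$ has law $N(0,I_d/d)$ and is independent of $U_0$. Since $\langle w,e_0\rangle=\mathbb Ef$,

$$
\mu_U=\frac{U_0e_0+(\mathbb Ef)\,y}{12L}. \tag{8}
$$

Let $E_U$ be the ball of radius $1.1\alpha$ around $\mu_U$.

**A comparison dataset.** Draw independent copies $\Phi_1,\dots,\Phi_n$ of $\Phi$, independently of $U$. Given $U$ and these copies, draw pairs $(x_i,x_i')$ independently from maximal couplings of

$$
N\Big(\frac{U\Phi_i}{12L},\frac{I_d}{4p}\Big)\qquad\text{and}\qquad N\Big(\frac{U_0\Phi_i}{12L},\frac{I_d}{4p}\Big).
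$$

Then $X=(x_i)$ is distributed as in Algorithm 1. The law of $X'=(x_i')$ given $U$ depends only on $U_0$. Hence $(U_0,\mathcal A(X'))$ is independent of $y$.

By Pinsker's inequality, two Gaussians with covariance $\sigma^2I$ and means at distance $h$ have total variation distance at most $h/(2\sigma)$. Since $L\ge\sqrt p$,

$$
\mathbb P(x_i\ne x_i'\mid U,\Phi_i)\le\min\{1,\;|\langle w,\Phi_i\rangle|\,\|y\|\}.
$$

The right side is concave and nondecreasing in $\|y\|$, and $\mathbb E\|y\|\le1$. It follows that $\mathbb P(x_i\ne x_i')\le\Delta$. The expected Hamming distance between $X$ and $X'$ is therefore at most $n\Delta$.

**The estimator on the comparison dataset.** Condition on $U_0$ and $\mathcal A(X')$. By (8), the event $\mathcal A(X')\in E_U$ requires $y$ to lie in a fixed ball of radius

$$
\frac{12L\cdot1.1\,\alpha}{\mathbb Ef}\le0.22 .
$$

The density of $y$ is at most $(d/2\pi)^{d/2}$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

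$$
\mathbb P(\mathcal A(X')\in E_U)\le(0.22\sqrt e)^d\le e^{-d}. \tag{9}
$$

**Group privacy.** Let $t=d/(2\varepsilon)$. By Markov's inequality, $X$ and $X'$ differ in more than $t$ records with probability at most $2\varepsilon n\Delta/d$. Whenever they differ in at most $t$ records, privacy gives

$$
\mathbb P(\mathcal A(X)\in E_U\mid U,X,X')\le e^{\varepsilon t}\;\mathbb P(\mathcal A(X')\in E_U\mid U,X,X').
$$

Taking expectations and using (9), we conclude that

$$
\mathbb P(\mathcal A(X)\in E_U)\le\frac{2\varepsilon n\Delta}{d}+e^{d/2}e^{-d}. \qquad ∎
$$

## Appendix G: Proof of Lemma 6

View $w$ as a matrix $W$ with columns $W_1,W_2,\dots$, so that $\langle w,Y\otimes Z\rangle=\langle W^\top Y,Z\rangle$. Condition on $Y$, and then apply Minkowski's inequality with exponent $p/2\ge1$:

$$
\|\langle w,Y\otimes Z\rangle\|_p^2\le B_2^2\,\Big\|\sum_i\langle W_i,Y\rangle^2\Big\|_{p/2}\le B_2^2\sum_i\|\langle W_i,Y\rangle\|_p^2\le B_1^2B_2^2\sum_i\|W_i\|^2=B_1^2B_2^2. \qquad ∎
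$$
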